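# Geodesic Gain Reveals an Exact Homophily Threshold for Deep Graph Convolution on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily helps message passing and bottlenecks hinder it. Their competition has mostly been studied through averaged sensitivities, or on graphs whose degrees grow. We settle it at large depth for the classification accuracy of linear graph convolution on sparse two-class random graphs, for any supercritical, non-constant degree distribution with exponential tails. A single number κ, the *geodesic gain*, combines underreaching and oversquashing. At edge homophily $h$, deep convolution beats chance if and only if $|2h-1|\kappa\ge1$, whatever the quality of the features. The minimum degree fixes this threshold to within a factor of two, however large the mean degree. When the minimum degree is at least three, the transition is discontinuous and lies strictly above the Kesten–Stigum bound. When it is at most two, accuracy falls to chance at every homophily. We also identify the comparison of higher-order homophily that predicts success exactly, and a range in which the ratio of mean signal sensitivity to mean noise sensitivity diverges while accuracy tends to chance.

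## 1 Introduction

**Graph convolution at large depth.** Up to a linear map on feature coordinates, a linear graph convolutional network (GCN) [3] with $\ell$ layers computes

$$\mathbf H^{(\ell)}=\hat{\mathbf A}^\ell\mathbf X,\qquad \hat{\mathbf A}:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\tag{1}$$

where $\mathbf A$, $\mathbf D$ and $\mathbf X$ are the adjacency, degree and feature matrices. Each layer averages away more noise, but also mixes in nodes whose classes are less related to that of the target.

**Homophily against bottlenecks.** Rubin, Loomba and Jones [1, 2] describe this trade-off through signal and noise sensitivity. They bound the former by higher-order homophily, which they split into underreaching and oversquashing using geodesic distances. Their experiments show that these statistics track accuracy. This leaves two questions. How much homophily does a sparse graph need for the class signal to survive its bottlenecks? And do mean sensitivities determine whether it does?

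**Prior work.** Classical oversmoothing concerns the limit $\ell\to\infty$ on a fixed finite graph [4]. Statistical analyses of repeated convolution on random graphs rely on growing degrees [5–8]. At bounded mean degree, rules that aggregate by geodesic distance are governed by the Kesten–Stigum (KS) threshold [9–11], as is the Bethe Hessian [14, 15]. Localised eigenvectors have long been blamed for the weakness of standard operators on sparse graphs [12], including in GCNs [13]. For random walks on Galton–Watson trees, large deviations of the distance [16] and return probabilities [17, 18] are known. These estimates do not decide our question, because below the threshold signal and noise decay at the same exponential rate. To our knowledge, the threshold for the accuracy of Eq. (1) on irregular sparse graphs has not appeared in the literature.

**Our contributions.** We find the threshold, including the behaviour at equality; see Sec. 2. We then show when sensitivities predict accuracy and when they mislead; see Sec. 3. The main technical result compares signal and noise at a typical node. Appendices A, B and C contain the definitions, theorems and proofs.

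## 2 Geodesic gain determines whether the class signal survives depth

**The ensemble.** Give each of $n$ nodes a degree drawn from a law $p$ and a uniform class $\pm1$. Declare each half-edge homophilic with probability $h$. Match homophilic half-edges uniformly within classes and the others across classes, discarding the $o(n)$ left over. We let $n\to\infty$ first, as in [1, 10], and work on the local limit, a labelled tree $T$ with root $o$ (Definition 1). Poisson degrees give the local limit of the planted partition model of [1]. Write $\theta:=2h-1$, and let $m+1$ be the minimum degree.

**The threshold.** For $m\ge2$, the norm of $\hat{\mathbf A}$ on $T$ is $\rho=2\sqrt m/(m+1)$. The geodesic gain κ is the exponential growth rate in $k$ of

$$\mathbb E\underbrace{\sum_{v:\,\operatorname{dist}(o,v)=k}}_{\text{reach}}\ \underbrace{\sum_{t\ge k}\rho^{-t}\hat{\mathbf A}^t(o,v)}_{\text{squashed influence}}.\tag{2}$$

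For $m\le1$ we set $\kappa=1$. Theorem 1 shows that accuracy tends to $1/2$ exactly when $|\theta|<\theta_c:=1/\kappa$, and that

$$\frac1{\sqrt m}<\theta_c\le\frac{2\sqrt m}{m+1}\qquad(m\ge2).\tag{3}$$

The KS threshold is the smaller number $\bar q^{-1/2}$, where $\bar q>m$ is the mean excess degree.

**A few narrow nodes are enough.** In a 101-regular graph, the KS threshold corresponds to $h=0.55$. Now give an arbitrarily small fixed fraction of the nodes degree 3. The KS threshold barely moves, but deep convolution needs $h$ above about $0.97$ or below about $0.03$ (Corollary 1.1).

## 3 Mean sensitivities can mispredict accuracy

**The correct comparison.** For $m\ge2$, deep convolution beats chance if and only if centred $2\ell$-order homophily stays above a constant multiple of $\rho^{2\ell}$ (Theorem 2). This is an exact form of the link proposed in [1]. However, $\rho^{2\ell}$ cannot be replaced by the mean noise sensitivity, although the two have the same exponential rate. On the nonempty interval $m^{-1/2}\le|\theta|<\theta_c$, the ratio of mean sensitivities diverges and accuracy still tends to $1/2$.

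**The mechanism.** The graph contains rare regions in which walks linger, such as large subtrees of minimum-degree nodes. Nodes inside these regions dominate the mean noise sensitivity. A typical node sees such regions only from afar, where their classes say almost nothing about its own. Theorem 3 shows that its class signal is then negligible compared with its noise.

The proof has two main steps. First, noise sensitivity has a well-defined typical scale with controlled tails (Proposition 6). Second, a message travelling along a geodesic gains, up to a subexponential factor, from only the best bottleneck it meets (Lemma 1). The second step is in the spirit of path expansions for the parabolic Anderson model [20].

## 4 Conclusion

The infinite-depth accuracy of graph convolution has a sharp threshold, located by the geodesic gain and controlled by the narrowest part of the degree distribution. Below it, the class signal disappears at depths that do not grow with the graph. Our results concern linear propagation with an arbitrary readout and Gaussian feature noise. We do not treat nonlinear layers, depths growing with $n$, or self-dependence when $\theta\le-\theta_c$.

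## A Definitions

**Definition 1 (Sparse two-class ensemble).** Let $p$ be a law on $\{1,2,\dots\}$ with a finite exponential moment; isolated nodes are discarded. Put $q_j:=(j+1)p_{j+1}/\sum_i ip_i$. Assume that $q$ is not a point mass and has mean $\bar q>1$. Let $m:=\min\{j:q_j>0\}$.

In the tree $T$, the root has offspring law $p$ and all other nodes independently have offspring law $q$. We write $d_v$ for the degree of $v$, $|v|$ for its depth, and $\mathbb P_\infty$ for conditioning on $T$ being infinite.

The class $\sigma_o\in\{\pm1\}$ is uniform. Each child independently copies its parent's class with probability $h=(1+\theta)/2\in(0,1)$, and otherwise flips it. The features are $\mathbf X_v=\sigma_v\boldsymbol\mu+\boldsymbol\epsilon_v$, with $\boldsymbol\mu\ne0$ and independent standard Gaussian vectors $\boldsymbol\epsilon_v$.

**Definition 2 (Accuracy).** $\mathrm{Acc}_\ell:=\sup_f\mathbb P_\infty\big(f(\mathbf H_o^{(\ell)})=\sigma_o\big)$, over all measurable readouts $f$.

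**Definition 3 (Geodesic gain).** If $m\le1$, put $\rho=\kappa=1$. Otherwise put $\rho:=2\sqrt m/(m+1)$, and let κ be the limit of the $k$th root of Eq. (2). It exists by Proposition 4. In both cases $\theta_c:=1/\kappa$.

**Definition 4 (Centred homophily and noise sensitivity).** Put

$$\tilde h_t:=\mathbb E\big[\sigma_o(\hat{\mathbf A}^t\sigma)_o\big]=\mathbb E\sum_v\theta^{|v|}\hat{\mathbf A}^t(o,v),\qquad \bar{\mathcal S}^{(\ell)}_\epsilon:=\mathbb E\,\hat{\mathbf A}^{2\ell}(o,o).$$

The first is the $t$-order homophily of [1] with $\delta_{c_ic_j}$ replaced by $2\delta_{c_ic_j}-1$. By Eq. (7) below, $\tilde h_{2\ell}$ is also the mean squared sensitivity of an output coordinate to the corresponding coordinate of $\boldsymbol\mu$.

## B Theorems

For $\ell\ge2$, let $K:=\ell^{1/3}$ if $m\le1$, and $K:=(\log\ell)^{3/2}$ if $m\ge2$.

**Theorem 1 (Exact homophily threshold).** *In the ensemble of Definition 1:*

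*(a) If $|\theta|<\theta_c$, then $\mathrm{Acc}_\ell\le\frac12+Ce^{-cK}$ for constants $c,C>0$ independent of $\ell$. This holds even if the readout also sees the unlabelled tree.*

*(b) If $m\ge2$ and $|\theta|\ge\theta_c$, then $\liminf_\ell\mathrm{Acc}_\ell\ge\frac12+c_*$, where $c_*>0$ depends only on $p$.*

*(c) If $m\ge2$, then $m^{-1/2}<\theta_c\le\rho$.*

**Interpretation for Theorem 1.** Strong features cannot rescue a deep GCN below the threshold, and arbitrarily weak features suffice at or above it. Since (b) includes equality, the limiting accuracy jumps.

**Corollary 1.1 (Rare narrow nodes).** *Let $m'>m\ge2$, and let $p$ have mass $\varepsilon$ at $m+1$ and $1-\varepsilon$ at $m'+1$. As $\varepsilon\downarrow0$, $\theta_c$ tends to the larger root of $m'x^2-\rho(m'+1)x+1$. This root tends to $\rho$ as $m'\to\infty$, so the upper bound in Theorem 1(c) is sharp.*

**Corollary 1.2 (Self-dependence).** *Replace $\hat{\mathbf A}$ in Eq. (1) by $\alpha\mathbf I+\hat{\mathbf A}$ with $\alpha>0$. Then $\mathrm{Acc}_\ell\to\frac12$ if $|\theta|<\theta_c$, and $\liminf\mathrm{Acc}_\ell>\frac12$ if $\theta\ge\theta_c$.*

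**Corollary 1.3 (Many classes).** *Take a sparse stochastic block model with class proportions $\boldsymbol\pi$, a positive block matrix, and the same mean degree $d>1$ in every class. For arbitrary class means and standard Gaussian noise, $\mathrm{Acc}_\ell\le\max_i\pi_i+Ce^{-c\ell^{1/3}}$.*

**Theorem 2 (Which sensitivities predict accuracy).** *Let $m\ge2$.*

*(a) $\mathrm{Acc}_\ell\to\frac12$ if and only if $\tilde h_{2\ell}/\rho^{2\ell}\to0$. Otherwise this ratio has a positive lower limit.*

*(b) If $|\theta|\ge m^{-1/2}$, then $\tilde h_{2\ell}/\bar{\mathcal S}_\epsilon^{(\ell)}\to\infty$.*

**Theorem 3 (Noise dominates signal at a typical node).** *For $0\le\theta<\theta_c$, define*

$$R_\ell(\theta):=\frac{\sum_v\theta^{|v|}\hat{\mathbf A}^\ell(o,v)}{\big(\sum_v\hat{\mathbf A}^\ell(o,v)^2\big)^{1/2}}.$$

*There are $c,C>0$ such that $\mathbb P_\infty\big(R_\ell(\theta)>e^{-cK}\big)\le Ce^{-cK}$ for all $\ell\ge2$.*

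**Interpretation for Theorems 2 and 3.** The numerator of $R_\ell$ is the class signal reaching the root, given the graph. The denominator is the standard deviation of its noise. Accuracy is limited by this ratio at individual nodes, which averaging the two sensitivities separately can conceal.

## C Proofs

**Notation.** Positive constants $c,C$ may change between lines and never depend on $\ell$ or on a depth $k$. Let $\bar v$ be the parent of $v$, let $T_u$ be the subtree rooted at $u$, and let $[u,v]$ be the geodesic. A *generic* node $u$ is a non-root node. Thus $T_u$ has offspring law $q$, and $d_u$ counts the parent edge.

Put $Q:=\hat{\mathbf A}/\rho$, so that $\|Q\|\le1$ by Proposition 1. The *weight* of a walk is the product of the entries of $Q$ along it. Write $Q_U$ for the restriction of $Q$ to a set $U$, keeping the degrees of $T$, and $Q_u:=Q_{T_u}$. Let $\omega_u$ be the spectral measure of $Q_u$ at the basis vector $\mathbf e_u$. It is symmetric because trees are bipartite. Define

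$$Y_u(t):=\|Q_u^t\mathbf e_u\|,\qquad y_u:=\frac{Y_u(\ell)}{\sqrt{d_u}},\qquad G(u,w):=\sum_{t\ge0}Q_u^t(u,w).$$

Since $Y_u(t)^2=\int x^{2t}d\omega_u$, the function $Y_u$ is nonincreasing and

$$Q_u^t(u,w)\le Y_u(t)\le Y_u(\ell)^{t/\ell}\qquad(t\le\ell).\tag{4}$$

Let $\mathsf p_t(u,w)$ be the probability that simple random walk from $u$ is at $w$ at time $t$ without having left $T_u$. Then $Q_u^t(u,w)=\rho^{-t}\mathsf p_t(u,w)\sqrt{d_u/d_w}$. As $Y_u(\ell)\ge Y_u(\ell+t)\ge Q_u^t(u,w)Y_w(\ell)$, we obtain

$$y_u\ge\rho^{-t}\mathsf p_t(u,w)\,y_w.\tag{5}$$

Finally, put

$$(\delta_\ell,a):=\begin{cases}(\ell^{-2/3},\ 1/2),&m\le1,\\((\log\ell)^{-2},\ 3/4),&m\ge2,\end{cases}\qquad\text{so that }K=\delta_\ell^{-a}.\tag{6}$$

The propositions in C.2 do not use C.1. The proof of Theorem 3 uses only those propositions.

### C.1 Main

#### Proof of Theorem 1

**(a)** Given $T$, couple two class configurations with opposite root classes. Use a maximal coupling along each edge, and keep descendants equal once the classes agree. The configurations then differ at $v$ with probability $|\theta|^{|v|}$.

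Given the classes, $\mathbf H_o^{(\ell)}$ is Gaussian with covariance $\|\hat{\mathbf A}^\ell\mathbf e_o\|^2\mathbf I$. Two Gaussians with covariance $b^2\mathbf I$ and means at distance $\Delta$ are within total variation distance $\Delta/(2b)$. Since $\sigma_o$ is independent of $T$,

$$\mathrm{Acc}_\ell\le\tfrac12+\tfrac12\,\mathbb E_\infty\min\{1,\|\boldsymbol\mu\|R_\ell(|\theta|)\}.$$

Theorem 3 completes the proof.

**(b)** The entry $\hat{\mathbf A}^\ell(o,v)$ vanishes unless $|v|\equiv\ell\pmod2$. Multiplying $\sigma_v$ by $(-1)^{|v|}$ therefore shows that $\theta$ and $-\theta$ give the same accuracy. Assume $\theta>0$.

The labelled tree is unimodular [21]. By the mass transport principle, $\hat{\mathbf A}$ acts as a self-adjoint contraction on square-integrable functions of the rooted labelled tree. Let $\nu$ be the spectral measure of the function $\sigma_o$. Then

$$\tilde h_t=\int y^t\,d\nu(y),\qquad \mathbb E\big[(\hat{\mathbf A}^\ell\sigma)_o^2\big]=\tilde h_{2\ell}.\tag{7}$$

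We use $\kappa(x)$ and $F_k(x)$ from Proposition 4. There is $x_*\in[\rho,1)$ with $\theta\kappa(x_*)=1$. For $x\in(x_*,2]$ we have

$$e^{-C(x-x_*)}\le\theta\kappa(x)<1.$$

Hence $\sum_t\tilde h_tx^{-t-1}=\sum_k\theta^kF_k(x)$ converges, and $\nu$ is supported on $[-x_*,x_*]$. Taking only the odd terms gives

$$\int\frac{y}{x^2-y^2}\,d\nu(y)=\sum_{k\text{ odd}}\theta^kF_k(x)\ge c\sum_{k\text{ odd}}e^{-Ck(x-x_*)}.$$

Multiply by $x-x_*$ and let $x\downarrow x_*$. Dominated convergence gives $\nu\{x_*\}-\nu\{-x_*\}\ge c'$, where $c'>0$ depends only on $p$. Consequently

$$\liminf_t x_*^{-t}\tilde h_t\ge c',\qquad \tilde h_{2\ell}\le x_*^{2\ell}.\tag{8}$$

By Proposition 3(a), $\bar{\mathcal S}_\epsilon^{(\ell)}=\rho^{2\ell}\,\mathbb EY_o(\ell)^2=o(x_*^{2\ell})$. Let $H$ be the component of $\mathbf H_o^{(\ell)}$ along $\boldsymbol\mu$. Cauchy–Schwarz gives

$$2\,\mathrm{Acc}_\ell-1\ge\mathbb E\big|\mathbb E[\sigma_o|H]\big|\ge\mathbb E\big[\mathbb E[\sigma_o|H]^2\big]\ge\frac{\mathbb E[\sigma_oH]^2}{\mathbb EH^2}=\frac{\|\boldsymbol\mu\|^2\tilde h_\ell^2}{\|\boldsymbol\mu\|^2\tilde h_{2\ell}+\bar{\mathcal S}_\epsilon^{(\ell)}}.$$

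The lower limit of the right side is at least $c'^2$.

**(c)** Proposition 4 gives $\rho\kappa(\rho)\ge\kappa(1)=1$, so $\theta_c\le\rho$.

Now set $\theta=m^{-1/2}$. The depth of simple random walk on $T$ stochastically dominates the chain $U_t$ that is reflected at $0$ and otherwise moves up with probability $m/(m+1)$. Hence $\tilde h_t\le\mathbb E[\sqrt{d_o}]\,\mathbb E\theta^{U_t}$.

In the path expansion of $\rho^{-t}\mathbb E\theta^{U_t}$, each step from a positive state has weight $1/2$, and each step from $0$ has weight $\theta/\rho<1$. Symmetric random walk is recurrent, so $\rho^{-t}\tilde h_t\to0$. If $\theta\ge\theta_c$, this would contradict Eq. (8). ∎

#### Proof of Corollary 1.1

Use the notation of Proposition 4 at $x=\rho$. The increasing map $g\mapsto1/(\rho(m'+1)-m'g)$ preserves $[0,m^{-1/2}]$ and strictly decreases its right endpoint. Its iterates therefore converge uniformly there to the smaller root $g_-$ of the stated quadratic.

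As $\varepsilon\downarrow0$, any fixed number of generations is $m'$-ary with probability tending to one. Thus $M_k\to(m'g_-)^k$ for each $k$. The constants in Eq. (17) are absolute, so $\kappa\to m'g_-$. This is the reciprocal of the larger root. ∎

#### Proof of Corollary 1.2

Write $(\alpha\mathbf I+\hat{\mathbf A})^\ell=\sum_tb_t\hat{\mathbf A}^t$. All entries are nonnegative, so the noise standard deviation is at least $b_t\|\hat{\mathbf A}^t\mathbf e_o\|$ for every $t$. The analogue of $R_\ell(|\theta|)$ is therefore at most

$$\sum_{t\ge t_0}R_t(|\theta|)+C(T,t_0)\sum_{t<t_0}b_t/b_{t_0}.$$

The second term vanishes as $\ell\to\infty$. If $|\theta|<\theta_c$, the series converges $\mathbb P_\infty$-almost surely by Theorem 3 and Borel–Cantelli. Let $t_0\to\infty$ and argue as in Theorem 1(a).

If $\theta\ge\theta_c$, then $\int(\alpha+y)^\ell d\nu\sim\nu\{x_*\}(\alpha+x_*)^\ell$, while the mean noise variance is $o((\alpha+\rho)^{2\ell})$. The argument for Theorem 1(b) applies. ∎

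#### Proof of Corollary 1.3

The limiting tree is Poisson, so $\theta_c=1$, and it is independent of the root class. Given the tree, the classes form a Markov chain with a positive transition matrix. Any two rows are within total variation distance $\theta'$ for some $\theta'<1$. Apply the coupling of Theorem 1(a) to each pair of root classes, with $R_\ell(\theta')$. ∎

#### Proof of Theorem 2

**(a)** If $|\theta|<\theta_c$, Proposition 4 gives $\sum_t\rho^{-t}|\tilde h_t|\le C\sum_k(|\theta|\kappa)^k<\infty$. Otherwise Eq. (8) applies, since $\tilde h_{2\ell}$ is even in $\theta$. Combine this with Theorem 1.

**(b)** Let $B_L$ be the set of nodes within distance $L$ of a node of degree greater than $m+1$. For finitely supported $f$, Eq. (14) gives $\sum_{v\in B_0}d_vf_v^2\le C\mathcal E(f)$.

For adjacent $v,w$ we have $f_w^2\le2m(f_v^2+\nabla^2)$, where $\nabla$ is the difference in Eq. (14) belonging to that edge. Each $w\in B_L\setminus B_{L-1}$ has degree $m+1$ and a neighbour $v\in B_{L-1}$, and each $v$ is used at most $d_v$ times. By induction, the coordinate projection $P$ onto $B_L$ satisfies $P\preceq C_L(\mathbf I-Q)$. Bipartiteness also gives $P\preceq C_L(\mathbf I+Q)$. Splitting a vector as $\phi=\frac12(\mathbf I+Q)\phi+\frac12(\mathbf I-Q)\phi$ then yields $P\preceq C_L'(\mathbf I-Q^2)$.

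Put $n_\ell:=\mathbb EY_o(\ell)^2$. This sequence is log-convex and nonincreasing. It is at least $e^{-o(\ell)}$ by Proposition 3(b) and Eq. (5). Hence $n_{\ell+1}/n_\ell\to1$. Mass transport gives

$$\mathbb E[Y_o(\ell)^2;\ o\in B_L]=\mathbb E\|PQ^\ell\mathbf e_o\|^2\le C_L'(n_\ell-n_{\ell+1})=o(n_\ell).$$

Suppose $o\notin B_L$, and let $|v|=k$ be even with $k\le L\le2\ell$. Split walks from $v$ at their first visit to $o$. Monotonicity of $Y_o$ gives $Q^{2\ell}(v,o)\ge f_{k,L}Y_o(\ell)^2$. Here $f_{k,L}$ is the weight of first-passage walks of length at most $L$ between nodes at distance $k$ in the $(m+1)$-regular tree.

On that tree, Eq. (15) at $x=\rho$ has the unique constant solution $g=m^{-1/2}$ at non-root nodes. So $f_{k,L}\uparrow m^{-k/2}$ as $L\to\infty$. There are at least $m^k$ nodes at depth $k$. Letting $\ell\to\infty$ and then $L\to\infty$ gives

$$\liminf_\ell\frac{\tilde h_{2\ell}}{\bar{\mathcal S}_\epsilon^{(\ell)}}\ge\sum_{k\text{ even}}(m\theta^2)^{k/2}=\infty.\qquad∎$$

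#### Proof of Theorem 3

We may assume that $\ell$ is large. Choose exponents $r<s$ as follows.

- If $m\ge2$, take $r=1$ and the exponent $s>1$ of Proposition 6.
- If $m\le1$, take $0<r<s<1$ with $\theta\bar q^{\,1-r}<1$.

Put $\bar\kappa:=\kappa\bar q^{\,1-r}$, and fix $\varepsilon>0$ with $\theta\bar\kappa e^{3\varepsilon}<1$. For generic $u$, define

$$\tau:=(\mathbb Ey_u^s)^{1/s}=:e^{-\gamma\ell},\qquad\eta:=\delta_\ell^{1/5},\qquad k_0:=\lceil c_0K\rceil.$$

The small constant $c_0$ is chosen in Step 4. Proposition 3(b) gives $0\le\gamma\le C\delta_\ell$. With $N:=Y_o(\ell)$, we have $R_\ell=\sum_{|v|\le\ell}\theta^{|v|}Q^\ell(o,v)/N$.

**Step 1: slow branches are rare.** Call $u\ne o$ *slow* if

$$\sum_{t\le\ell}e^{\gamma t}Q_u^t(u,u)>(1+\eta)G(u,u).$$

Note that $G(u,u)=\int(1-x^2)^{-1}d\omega_u\ge1$, and that only even $t$ contribute to the sum. Split its spectral integral at $|x|=e^{-\delta}$, where $\delta:=\delta_\ell^{3/4}$.

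On $|x|\le e^{-\delta}$,

$$(1-e^{2\gamma}x^2)^{-1}\le(1+C\gamma/\delta)(1-x^2)^{-1}\le(1+\eta/2)(1-x^2)^{-1}.$$

By Cauchy–Schwarz and Eq. (4), the remaining part is at most

$$(\ell+1)\,\omega_u(|x|>e^{-\delta})^{1/2}\max\{1,Y_u(\ell)/\tau\}.$$

The spectral mass has mean at most $Ce^{-cK^{3/4}}$ by Proposition 3(a). Also $Y_u(\ell)/\tau=\sqrt{d_u}\,y_u/\tau$ has a bounded moment of order $s/2$. Since $K^{3/4}\ge(\log\ell)^{9/8}$, Markov's inequality applied to both factors gives

$$p_{\rm slow}:=\mathbb P(u\text{ is slow})\le\exp\big(-c(\log\ell)^{9/8}\big).$$

For a geodesic $o=v_0,\dots,v_k$, call an index $1\le i<k$ *marked* if $v_i$ has a slow child other than $v_{i+1}$. The side subtrees are independent. So the expected number of such geodesics with at least $j$ marked indices is at most $2^kC^kp_{\rm slow}^j$.

Together with Proposition 2(b), this gives an event $\mathcal G$ of probability at least $1-Ce^{-k_0}$ on which, for all $k\ge k_0$:

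- every geodesic from $o$ of length at most $k$ has degree sum at most $C_1k$;
- every geodesic from $o$ of length $k$ has at most $k(\log\ell)^{-17/16}$ marked indices.

**Step 2: a deterministic bound.**

**Lemma 1 (One bottleneck per geodesic).** *On $\mathcal G$, for every geodesic $o=v_0,\dots,v_k$ with $k_0\le k\le\ell$,*

$$Q^\ell(o,v_k)\le e^{o(1)k}\,G(v_1,v_k)\,Y_*,\qquad Y_*:=\max\{\tau,Y_{v_0}(\ell),\dots,Y_{v_k}(\ell)\}.$$

*Here $o(1)$ is deterministic and tends to zero as $\ell\to\infty$, uniformly in $k$.*

*Proof.* Put $z:=Y_*^{-1/\ell}\in[1,e^\gamma]$. The *tilted weight* of a walk of length $t$ is $z^t$ times its weight. Define

$$\hat\Gamma(j,i):=\sum_{t\le\ell}z^tQ_{v_j}^t(v_j,v_i),\qquad\Gamma(j,i):=G(v_j,v_i),\qquad b_i:=Q(v_i,v_{i+1}).$$

Eq. (4) and the choice of $z$ give

$$\hat\Gamma(j,i)\le\ell+1.\tag{9}$$

For $j\le i<k$, splitting at the last visit to $v_i$ gives

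$$\Gamma(j,k)=\Gamma(j,i)\,b_i\,\Gamma(i+1,k),\qquad\hat\Gamma(j,k)\le\hat\Gamma(j,i)\,zb_i\,\hat\Gamma(i+1,k).\tag{10}$$

Fix $1\le j\le k$. Let $j'$ be the first index $i\ge j$ for which one of the following holds:

- $i=k$;
- $i$ is marked;
- $m\le1$ and $d_{v_j}+\dots+d_{v_i}>\eta^{-1/4}$.

Suppose first that $j'>j$, and consider walks in $\Lambda:=T_{v_j}\setminus T_{v_{j'}}$. Summing out their excursions into side subtrees gives a symmetric tridiagonal matrix $J$ indexed by $j,\dots,j'-1$. Its off-diagonal entries are the $b_i$. Its diagonal entries are $\sum_wQ(v_i,w)^2G(w,w)$, summed over side children $w$.

The matrix $\mathbf I-J$ is the limit of Schur complements of $\mathbf I-Q_\Lambda$ with the side subtrees truncated. Proposition 1 and the definition of $j'$ therefore give $\|J\|\le1-\eta^{1/2}$.

No side child here is slow. Tilting the excursions of length at most $\ell$ thus produces a matrix that is entrywise at most $z^2(1+\eta)J\le(1+2\eta)J$. For any principal submatrix $J'$ of $J$, the spectral theorem shows that multiplying $J'$ by $1+2\eta$ increases each diagonal entry of $(\mathbf I-J')^{-1}$ by a factor of at most $1+3\eta^{1/2}$. By splitting at last visits, the $(j,i)$ entry of $(\mathbf I-J)^{-1}$ is a product of $i-j+1$ such diagonal entries and $i-j$ off-diagonal entries of $J$.

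Put $\chi:=1+4\eta^{1/2}$. Among walks in $T_{v_j}$ of length at most $\ell$, we conclude that:

- loops at $v_j$ avoiding $v_{j'}$ have total tilted weight at most $\chi\,\Gamma(j,j)$;
- first-passage walks from $v_j$ to $v_{j'}$ have total tilted weight at most $\chi^{j'-j}\Gamma(j,j')$.

We now form a block of indices starting at $j$, allowing also $j'=j$.

*Case A: $\chi^{j'-j}\Gamma(j,j')<\ell^{-2}$.* Then $j'>j$, because $\Gamma(j,j)\ge1$. Split any loop reaching $v_{j'}$ at its first visit there. Eq. (9) and symmetry of $Q$ give

$$\hat\Gamma(j,j)\le\chi\,\Gamma(j,j)+\ell^{-2}(\ell+1)\le(\chi+2/\ell)\,\Gamma(j,j).$$

Take the block $\{j\}$.

*Case B: otherwise.* Eq. (9) gives

$$\hat\Gamma(j,j')\le2\ell^3\chi^{j'-j}\Gamma(j,j').$$

Take the block $\{j,\dots,j'\}$.

Starting from $j=1$, tile $\{1,\dots,k\}$ by these blocks. Each Case B block ends at $k$, ends at a marked index, or, when $m\le1$, has degree sum above $\eta^{-1/4}=\ell^{1/30}$. On $\mathcal G$, their number is at most

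$$1+k(\log\ell)^{-17/16}+C_1k\,\ell^{-1/30}=o(k/\log\ell),$$

where we used $k_0/\log\ell\to\infty$. Multiplying over the blocks with Eq. (10) gives $\hat\Gamma(1,k)\le e^{o(1)k}\Gamma(1,k)$. Finally,

$$Q^\ell(o,v_k)\le z^{-\ell}\hat\Gamma(0,k)\le Y_*(\ell+1)\,z\,\hat\Gamma(1,k).\qquad∎$$

**Step 3: the noise is not too small.** Let $j_0:=\lfloor\varepsilon k_0/(2C_1)\rfloor$. Reveal the offspring numbers of the first $j_0$ nodes in breadth-first order. By Proposition 2(a), on survival they have at least $\varepsilon_0j_0$ unexplored children, except with probability $Ce^{-cj_0}$.

Under $\mathbb P$, the subtrees of these children are independent of each other and of what was revealed. By Proposition 6, one child $w$ has $y_w\ge c\tau$, except with probability $e^{-cj_0}$. Eq. (5) and Proposition 2(b) then give $N\ge y_w\prod_{v\in[o,w)}d_v^{-1}\ge c\tau e^{-C_1j_0}$, with a further failure probability $Ce^{-j_0}$. Thus

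$$N\ge\tau e^{-\varepsilon k_0}\tag{11}$$

with $\mathbb P_\infty$-probability at least $1-Ce^{-ck_0}$. We henceforth work on the intersection of this event with $\mathcal G$.

**Step 4: nearby nodes contribute little.** Put $\delta':=\gamma+\delta_\ell$. For $k<k_0$, Cauchy–Schwarz gives

$$\sum_{|v|=k}Q^\ell(o,v)Q^k(v,o)\le\int|x|^\ell d\omega_o\le e^{-\delta'\ell}+\omega_o(|x|>e^{-\delta'})^{1/2}N.$$

On $\mathcal G$ we have $Q^k(v,o)\ge e^{-C_1k_0}$. Also $e^{-\delta'\ell}\le\tau e^{-K}$. By Proposition 3(a), the spectral mass is at most $e^{-c_2K}$ except with probability $Ce^{-c_2K}$, where $c_2$ does not depend on $c_0$. Hence

$$\sum_{|v|<k_0}\frac{Q^\ell(o,v)}N\le k_0e^{C_1k_0}\big(e^{\varepsilon k_0-K}+e^{-c_2K/2}\big)\le e^{-cK},\tag{12}$$

provided $c_0$ is small enough.

**Step 5: distant nodes contribute little.** Let $|v|=k\in[k_0,\ell]$. The ratio $Q^\ell(o,v)/N$ is at most one, so it is at most its $r$th power. Lemma 1, Eq. (11) and the degree bound on $\mathcal G$ give

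$$\frac{Q^\ell(o,v)}N\le e^{2\varepsilon k}\,G(v_1,v)^r\sum_{j=1}^k(1+y_{v_j}/\tau)^r.\tag{13}$$

Fix $w=v_j$, and split walks at their first and last visits to $w$. By Proposition 1, loops at $w$ within $T_{v_1}$ have total weight at most $Ck^2$ on $\mathcal G$. Therefore

$$G(v_1,v)\le Ck^2\,G^-(w)\,G(w,v).$$

Here $G^-(w):=1$ if $j=1$. If $j\ge2$, it is the weight of walks from $v_1$ to $\bar w$ within $T_{v_1}\setminus T_w$, multiplied by $\mathbf 1\{d_{\bar w}\le C_1k\}$. In both cases $G^-(w)$ does not depend on $T_w$.

For generic $u$, let $S_i:=\sum_{w'}G(u,w')^r$, summed over generation $i$ of $T_u$. In the notation of Proposition 5, $S_i\le W_i^rZ_i^{1-r}$. So every fixed $L^b$ norm of $S_i$ is at most $C(i+1)^C\bar\kappa^i$. It follows that

$$\mathbb E\sum_{|w|=j}G^-(w)^r\le Ck^C\bar\kappa^j,\qquad\mathbb E\big[(1+y_u/\tau)^rS_{k-j}\big]\le Ck^C\bar\kappa^{k-j}.$$

The first bound uses $G^-(w)\le G(v_1,\bar w)$ and the degree indicator. The second uses Hölder's inequality, $r<s$, and $\mathbb E(y_u/\tau)^s=1$.

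Sum Eq. (13) with weights $\theta^k$ and use the independence of $T_w$. On our event, the contribution of distant nodes to $R_\ell$ has expectation at most

$$\sum_{k\ge k_0}Ck^C(\theta\bar\kappa e^{2\varepsilon})^k\le Ce^{-\varepsilon k_0/2}.$$

Markov's inequality and Eq. (12) prove the theorem. ∎

### C.2 Supplementary

For finitely supported $f$, define

$$\mathcal E(f):=\rho\sum_vd_vf_v^2-2\sum_{v\ne o}f_vf_{\bar v}=\rho\,\big\langle\mathbf D^{1/2}f,(\mathbf I-Q)\mathbf D^{1/2}f\big\rangle.$$

If $m\le1$, this equals $\sum_{v\ne o}(f_v-f_{\bar v})^2$. If $m\ge2$, put $c_m:=\rho-m^{-1/2}>0$ and $\nabla_v:=f_v-f_{\bar v}/\sqrt m$. Comparing coefficients gives

$$\mathcal E(f)=\sqrt m\sum_{v\ne o}\nabla_v^2+c_m\sum_v(d_v-m-1)f_v^2+c_m(m+1)f_o^2.\tag{14}$$

The first and last terms together are a multiple of the Bethe Hessian form [14] at parameter $\sqrt m$.

**Proposition 1 (Energy along a geodesic).** *We have $\|Q\|\le1$. Let $w_1,\dots,w_L$ be a descending path with $w_1\ne o$ and degree sum $\Delta$. Put $\beta:=\Delta^{-2}$ if $m\le1$, and let $\beta$ be a small constant depending on $m$ otherwise. For finitely supported $f$ on $T_{w_1}$,*

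$$\mathcal E(f)\ge\beta\sum_id_{w_i}f_{w_i}^2.$$

*Consequently $\sum_tQ_{w_1}^t(w_L,w_L)\le1/\beta$.*

*Proof.* Nonnegativity of $\mathcal E$ and bipartiteness give $\|Q\|\le1$. The function $f$ vanishes at the parent of $w_1$. For $m\le1$, Cauchy–Schwarz gives $f_{w_i}^2\le L\mathcal E(f)$, and $L\le\Delta$. For $m\ge2$, the triangle inequality gives $\sum_i\nabla_{w_i}^2\ge(1-m^{-1/2})^2\sum_if_{w_i}^2$. The second term of Eq. (14) accounts for the excess degrees.

The last assertion follows from the variational formula $\sum_tQ_U^t(w,w)=\sup_\phi\phi_w^2/\langle\phi,(\mathbf I-Q_U)\phi\rangle$, over nonzero finitely supported $\phi$. ∎

Call $u$ *$L$-trapped* if some finite connected set $U\subset T_u$ containing $u$ has $|U|\ge L$ and at most $\varepsilon_0|U|$ children outside $U$. Part (a) below is the anchored expansion estimate of [19].

**Proposition 2 (Expansion and degrees).** *There are $\varepsilon_0,C_1>0$ such that:*

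*(a) the root, or a generic node, is $L$-trapped with probability at most $Ce^{-cL}$;*

*(b) with probability at least $1-Ce^{-k}$, all geodesics from $o$ of length at most $k$ have degree sum at most $C_1k$.*

*Proof.* (a) Delete edges independently with a small probability $\zeta$. The cluster of $u$ in $T_u$ has size $j$ only if the first $j$ explored nodes retain $j-1$ children in total. Since $\bar q>1$, Chernoff's bound makes this probability at most $Ce^{-c_1j}$, uniformly in small $\zeta$.

If a set $U$ as above has size $j$, the cluster equals $U$ with conditional probability at least $(1-\zeta)^j\zeta^{\varepsilon_0j}$. Choose $\zeta$ and then $\varepsilon_0$ so that this is at least $e^{-c_1j/2}$. Sum over $j\ge L$.

(b) For small $b>0$, $\mathbb E\sum_{|v|\le k}\exp\big(b\sum_{w\in[o,v]}d_w\big)\le C^{k+1}$. Apply Markov's inequality. ∎

**Proposition 3 (Bottlenecks are rare but efficient).**

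*(a) For generic $u$, and for $u=o$ under $\mathbb P_\infty$,*

$$\mathbb E\,\omega_u(|x|>e^{-\delta})\le Ce^{-c\delta^{-a}}\qquad(0<\delta\le1).$$

*If $m\le1$, then also $\mathbb EY_u(t)^2\le Ce^{-ct^{1/3}}$.*

*(b) For generic $u$, $\mathbb P(y_u\ge e^{-C\ell\delta_\ell})\ge e^{-C\ell\delta_\ell}$.*

For $m\le1$ these are versions of the estimates in [17, 18], and the proof of (a) follows the strategy of [18].

*Proof.* **(a), $m\le1$.** Take $L\ge1/\varepsilon_0$, and let $V$ be the set of nodes of $T_u$ that are not $L$-trapped. Every finite connected $U\subset V$ has at least one boundary edge, and has at least $\varepsilon_0|U|$ of them if $|U|\ge L$. Thus

$$\sum_{v\in U}d_v\le2|U|+|\partial U|\le3L|\partial U|.$$

Cheeger's inequality [22, Ch. 6] says that a lower bound $\varphi$ on the boundary-to-volume ratios of finite subsets of $V$ implies $\|\hat{\mathbf A}_V\|^2\le1-\varphi^2$. So returning walks of length $2t$ that stay in $V$ contribute at most $e^{-t/(9L^2)}$ to $Y_u(t)^2$.

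Averaged over the tree, the subtree below each newly visited node is independent of the walk's past. The walk therefore meets an $L$-trapped node by time $2t$ with probability at most $C(2t+1)e^{-cL}$. Taking $L\asymp t^{1/3}$ bounds $\mathbb EY_u(t)^2$. Finally, use $\omega_u(|x|>e^{-\delta})\le e^{2\delta t}Y_u(t)^2$, with $t$ a small multiple of $\delta^{-3/2}$.

**(a), $m\ge2$.** Call $w\ne o$ *narrow* if all nodes of $T_w$ within distance $L$ of $w$ have degree $m+1$. Since $q_m<1$, this has probability $p_L\le e^{-cm^L}$. Let $V$ be the set of non-narrow nodes of $T_u$.

If $w=o$ or $d_w>m+1$, then $d_wf_w^2$ is controlled directly by its own term in Eq. (14). Any other $w\in V$ starts a descending path $w=w_0,\dots,w_j$ with $j\le L$ and $d_{w_j}>m+1$. Then

$$f_w=m^{j/2}f_{w_j}-\sum_{i=1}^jm^{i/2}\nabla_{w_i},\qquad\text{so}\qquad d_wf_w^2\le Cm^L\Big(f_{w_j}^2+\sum_i\nabla_{w_i}^2\Big).$$

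Each term of Eq. (14) is used by at most $L+1$ nodes $w$. Hence $\|Q_V\|\le e^{-\beta}$, with $\beta:=c/(Lm^L)$.

Let $\phi_j(w)$ be the weight of walks from $u$ in $T_u$ that first meet a narrow node at time $j$, at $w$. For $j\ge1$,

$$\phi_j(w)^2\le\rho^{-2}d_{\bar w}^{-1}\,Q_V^{j-1}(u,\bar w)^2\,\mathbf 1\{w\text{ narrow}\}.$$

Fix the tree outside $T_w$. As a function of $T_w$, the entry $Q_V^{j-1}(u,\bar w)$ is smallest when $w$ is narrow: the walk then cannot enter $T_w$, and $T_w$ makes no ancestor non-narrow. We may therefore replace the indicator by $p_L$ when bounding the expectation. Summing over $w$ gives $\mathbb E\|\phi_j\|^2\le Cp_Le^{-2\beta j}$. This also holds for $j=0$.

Splitting at the first narrow node gives

$$Q_u^t\mathbf e_u=Q_V^t\mathbf e_u+\sum_{j\le t}Q_u^{t-j}\phi_j.$$

Let $P$ be the spectral projection of $Q_u$ onto $|x|>e^{-\delta}$, where $\delta\le\beta/2$. Apply $Q_u^{-t}P$ and let $t\to\infty$. This gives $\|P\mathbf e_u\|\le\sum_je^{\delta j}\|\phi_j\|$, and hence $\mathbb E\|P\mathbf e_u\|^2\le C\beta^{-2}p_L$. For small $\delta$, choose $L$ with $m^L\asymp\delta^{-3/4}$.

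**(b)** For $m\le1$, take $L\asymp\ell^{1/3}$. With probability at least $e^{-CL}$, the tree $T_u$ begins with a path of $L$ nodes, each having the same fixed number of additional children, all leaves. Let $U$ consist of this path and those leaves. Put $f=\sin(\pi i/(L+1))$ on the $i$th node and its leaves.

For $m\ge2$, take $L=\lceil\frac12\log_m\ell\rceil$. With probability at least $e^{-C\sqrt\ell}$, every node in the first $L$ levels of $T_u$ has $m$ children. Let $U$ consist of these levels, and put $f=m^{-i/2}\sin(\pi i/(L+1))$ on the $i$th.

In both cases $\mathcal E(f)\le CL^{-2}\sum_vd_vf_v^2$. For large $\ell$ this gives $\operatorname{Tr}Q_U^{2\ell}\ge e^{-C\ell/L^2}$. So some $w\in U$ has $\|Q_U^\ell\mathbf e_w\|\ge|U|^{-1/2}e^{-C\ell/L^2}$. The geodesic from $u$ to $w$ has weight at least $e^{-CL}$. Monotonicity of $Y_u$ now gives $y_u\ge e^{-C\ell\delta_\ell}$. Bounded $\ell$ is absorbed into the constants. ∎

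**Proposition 4 (Properties of the geodesic gain).** *Let $m\ge2$. For $x\in[\rho,2]$, put*

$$F_k(x):=\mathbb E\sum_{|v|=k}\sum_tx^{-t-1}\hat{\mathbf A}^t(o,v).$$

*There is a function $\kappa(x)$ with $c\,\kappa(x)^k\le F_k(x)\le C\kappa(x)^k$, so that $\kappa=\kappa(\rho)$. Moreover, $\kappa(1)=1$, the function $x\kappa(x)$ is nonincreasing, and $\log\kappa(x)$ is Lipschitz. All constants depend only on $p$.*

*Proof.* Let $g_v:=d_v^{-1}\sum_tx^{-t-1}\hat{\mathbf A}_{T_v}^t(v,v)$. Splitting walks into excursions, and at last visits, gives

$$g_v=\Big(xd_v-\sum_{w:\,\bar w=v}g_w\Big)^{-1},\qquad\sum_tx^{-t-1}\hat{\mathbf A}_{T_u}^t(u,w)=\sqrt{d_ud_w}\prod_{v\in[u,w]}g_v.\tag{15}$$

Induction on finite truncations shows that $g_v\le m^{-1/2}$ for $v\ne o$, and that $1/2\le d_vg_v\le1/c_m$ for all $v$.

For generic $u$, put $\Pi(u,w):=\prod_{v\in[u,w)}g_v$. Let $V_k$ be its sum over generation $k$ of $T_u$, and let $M_k:=\mathbb EV_k$.

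Let $w'$ be $w$ itself or a side child of $[u,w)$. Replace $g_{w'}$ by zero and recompute the recursion along the path. Each step has derivative at most $1/m$ and logarithmic derivative at most $m^{-1/2}$. So $\log\Pi(u,w)$ decreases by at most $\sum_{i\ge1}m^{-i}\le1$. The resulting product $\Pi^{w'}$ satisfies

$$\Pi^{w'}\le\Pi(u,w)\le e\,\Pi^{w'},\qquad\Pi^{w'}\text{ does not depend on }T_{w'}.\tag{16}$$

It follows that $e^{-1}M_jM_k\le M_{j+k}\le eM_jM_k$. Fekete's lemma provides $\kappa(x)$ with

$$e^{-1}\kappa(x)^k\le M_k\le e\,\kappa(x)^k.\tag{17}$$

Eqs. (15) and (16), together with $g_v\asymp1/d_v$, give $F_k\asymp M_{k-1}\asymp\kappa(x)^k$. In the same way, $M_{k-1}$ at $x=1$ is comparable to the expected number of visits of simple random walk to depth $k$. That number lies in $[1,3]$, because the walk moves outward with probability at least $2/3$. Hence $\kappa(1)=1$. The monotonicity follows because each $xg_v(x)$ is nonincreasing.

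For $x>\rho$ and generic $w$, we have $|g_w'|\le C\int(1-|y|)^{-2}d\omega_w(y)$. This bound has finite mean by Proposition 3(a). Differentiating Eq. (15) gives

$$\frac{|g_v'|}{g_v}=g_v\Big(d_v+\sum_{w:\,\bar w=v}|g_w'|\Big).$$

The term of the next path node $v^+$ is at most $m^{-1}|g_{v^+}'|/g_{v^+}$. Summing along the path and absorbing these terms gives

$$\big|(\log\Pi(u,w))'\big|\le C\sum_{v\in[u,w)}\Big(1+d_v^{-1}\sum_{w'}|g_{w'}'|\Big),$$

where $w'$ runs over the children of $v$ outside $[u,w)$. Multiply by $\Pi(u,w)$, sum over $w$, and take expectations using Eq. (16). This gives $|M_k'|\le CkM_k$. By monotone convergence, $M_k$ is continuous at $\rho$. Thus the functions $k^{-1}\log M_k$ are uniformly Lipschitz on $[\rho,2]$, and so is their limit. ∎

**Proposition 5 (Moments of total influence).** *For generic $u$, let $Z_k$ be the size of generation $k$ of $T_u$, and let $W_k:=\sum_w\sqrt{d_w}\,G(u,w)$ over that generation. For every integer $b\ge1$ there is $C$ such that*

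$$\|W_k\|_{L^b}\le C(k+1)^C\kappa^k,\qquad\|Z_k\|_{L^b}\le C(k+1)^C\bar q^{\,k}.$$

*Proof.* Let $m\ge2$ and $x=\rho$. Eq. (15) gives $W_k\le C\sqrt{d_u}\,V_k$, so it suffices to bound all moments of $V_k$.

Expand $V_k^b$ over $b$-tuples, and classify these by their last common ancestor $w$. Unless all entries coincide, a tuple splits into at least two groups lying in independent child subtrees of $w$. Using $\Pi(u,w)^b\le\Pi(u,w)$ and Eqs. (16) and (17),

$$\mathbb EV_k^b\le C\kappa^k+C\sum_{j<k}\kappa^j\max\prod_i\mathbb EV_{k-j-1}^{b_i}.$$

The maximum is over partitions $b=\sum_ib_i$ with at least two parts. Since $\kappa\ge1$, induction on $b$ proves the bound. The same induction with unit weights bounds $Z_k$, for every $m$.

Let $m\le1$. The time-$t$ term of $W_k$ is at most $\sqrt{d_u}$. It is also at most $(Z_k+Z_{k+1})^{1/2}Y_u(t)$. Use the first bound for $t\le(k+1)^4$ and the second afterwards. By Hölder's inequality and Proposition 3(a), the latter terms have total $L^b$ norm at most $C^{k+1}\sum_{t>(k+1)^4}e^{-ct^{1/3}}$, which is bounded in $k$. ∎

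**Proposition 6 (Noise sensitivity has a typical scale).** *For every $s\in(0,1)$ if $m\le1$, and for some $s>1$ if $m\ge2$, there is $c>0$ such that, for generic $u$ and all $\ell$,*

$$\mathbb P\big(y_u\ge c\,(\mathbb Ey_u^s)^{1/s}\big)\ge c.$$

*Proof.* Fix $t\ge L$. For $w$ in generation $L$ of $T_u$, let $\pi_w$ be $\rho^{-t}$ times the probability that simple random walk from $u$ stays in $T_u$ and first reaches that generation at time $t$, at $w$. The variables $y_w$ are independent copies of $y_u$, and are independent of the $\pi_w$. Eq. (5) gives $y_u\ge\max_w\pi_wy_w$.

We claim that $L$ and $t$ can be chosen, independently of $\ell$, so that

$$\mathbb E\sum_w\pi_w^s\ge2.\tag{18}$$

If $m\ge2$, the outward drift takes the walk to generation $L$ within $6L$ steps, without leaving $T_u$, with probability bounded below. So some $t\in[L,6L]$ has $\mathbb E\sum_w\pi_w\ge c\rho^{-L}/L$. This exceeds $3$ for large $L$, and Eq. (18) follows for some $s>1$ by continuity.

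If $m\le1$ and $T_u$ is infinite, the conductance from $u$ to generation $L$ is at least $1/L$. The walk therefore gets there before leaving $T_u$ with probability at least $1/(L+1)$. By Proposition 5, the mean time spent in earlier generations before leaving is at most $\sum_{k<L}\mathbb EW_k\le L^C$, for large $L$. Markov's inequality and the pigeonhole principle give $t\ge L$ with $\mathbb E\sum_w\pi_w\ge L^{-C'}$.

On the other hand, $\sum_w\pi_w^2/d_w\le Y_u(t)^2$, and $d_w$ is independent of $\pi_w$. Proposition 3(a) gives $\mathbb E\sum_w\pi_w^2\le Ce^{-cL^{1/3}}$. By Hölder's inequality,

$$\mathbb E\sum_w\pi_w^s\ge\frac{\big(\mathbb E\sum_w\pi_w\big)^{2-s}}{\big(\mathbb E\sum_w\pi_w^2\big)^{1-s}}\longrightarrow\infty\qquad(L\to\infty).$$

This proves Eq. (18).

Nonnegative numbers satisfy $\max_wx_w\ge\sum_wx_w-\sum_{w\ne w'}\sqrt{x_wx_{w'}}$. Apply this to $x_w=(\pi_wy_w)^s$ and take expectations:

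$$\mathbb Ey_u^s\ge2\,\mathbb Ey_u^s-\mathbb E\Big[\Big(\sum_w\pi_w^{s/2}\Big)^2\Big]\big(\mathbb Ey_u^{s/2}\big)^2.$$

The bracketed expectation is finite and does not depend on $\ell$. Since $y_u\le1$, we may rearrange to get $\mathbb Ey_u^s\le C(\mathbb Ey_u^{s/2})^2$. The Paley–Zygmund inequality applied to $y_u^{s/2}$ finishes the proof. ∎
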